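# Learnability in strongly anisotropic quantum codes: From an asymptotic converse hierarchy to first order transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the higher Nishimori manifold of the rank-2 toric code with Pauli-$X$ measurements, learning either of two modulated loops implies learning their common homogeneous loop. We ask whether the homogeneous loop can be learned alone. We answer this question in a strongly anisotropic limit, where one species of qubits is measured weakly and the other two strongly. In this limit we obtain the exact free energy of the rank-2 toric code and of the X-cube model. For the former we also obtain the long distance learning correlators, up to the weights of coexisting phases. They obey a converse to the hierarchy: the homogeneous correlator is at most the sum of the two modulated ones, up to an error that vanishes in the limit. At finite but sufficiently strong anisotropy, we prove that both codes have first order transitions in both Pauli sectors. This includes the three dimensional plaquette Ising model with weakly coupled layers.

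## 1 Introduction

An observable $O$ of a weakly measured quantum code is learnable if the measurement record predicts it better than chance. This is quantified by $\overline{\langle O\rangle_m^2}$, the record average of its squared posterior expectation. On the higher Nishimori manifold, the Gaussian measurement strengths equal those of the wavefunction deformation, and this quantity is a correlator of a classical ferromagnet [1–3].

Ebisu and Honda [1] combined this identity with the Griffiths–Kelly–Sherman (GKS) inequalities to obtain a hierarchy of learnability. For Pauli-$X$ measurements in the rank-2 toric code, there are two modulated loops and one homogeneous loop. Learning either modulated loop implies learning the homogeneous one. As they note, their inequalities give no implication in the other direction.

This leads to our question: can the homogeneous loop be learned when neither modulated loop can? Symmetry allows such a phase. Its analog occurs in the Ashkin–Teller model, where a product of two spins can order before either factor [4].

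In this work, we answer the question in a limit of strong anisotropy. The classical model consists of two perpendicular families of Ising chains. When the chains are stiff, each crosses many others within its correlation length. We show that mean field theory for the coupling between the families then becomes exact, while each family retains the fluctuations of a two dimensional Ising model. The solution has no phase in which only the homogeneous loop is learned. For equally stiff families, the modulated correlators jump from $0$ to about $0.852$ at the point where the homogeneous correlator jumps from $0$ to about $0.754$. These are limiting values: we do not prove that a correlator tending to zero vanishes at finite anisotropy.

The discontinuity itself is proved at finite, sufficiently strong anisotropy. It also occurs in the free energy of the X-cube model and, by duality, in the dipole and plaquette Ising models that describe Pauli-$Z$ measurements. The plaquette model was solved by Suzuki when one coupling vanishes, and its transition is then continuous [5]. When all couplings are positive, the evidence for a first order transition has, to our knowledge, been numerical or based on uncontrolled approximations [6,7]. Simulations in [8] indicated that the transition turns into a crossover away from the isotropic point. We prove that it is first order for weakly coupled layers.

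Our coarse graining adapts that of Lebowitz and Penrose [9], with the correlation length of the chains in place of a long interaction range. The use of chessboard estimates to prove discontinuities follows Kotecký and Shlosman [10]. Transitions driven by mean field theory were established in high dimensions by Biskup and Chayes [11].

Section 2 introduces the models and Sec. 3 derives their free energy. Section 4 obtains the learning correlators and the converse hierarchy. Section 5 proves the first order transitions, and Sec. 6 discusses open questions. Estimates for the ordinary Ising model are proved in Appendix A.

## 2 From stabilizer codes to crossed Ising chains

### 2.1 Models and learning correlators

For Pauli-$X$ measurements, both codes lead to Ising spins $s_r,t_r$ on the torus $(\mathbb Z/L)^d$ [1, Appendices B and C], with

$$
-H=\sum_r\left(K_1\,t_rt_{r+\hat y}+K_2\,s_rs_{r+\hat x}+K_0\,u_rv_r\right),\qquad K_0,K_1,K_2>0. \tag{1}
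$$

| Code | $d$ | $u_r$ | $v_r$ |
|---|---|---|---|
| Rank-2 toric code | 2 | $t_rt_{r+\hat x}$ | $s_rs_{r+\hat y}$ |
| X-cube model | 3 | $t_rt_{r+\hat z}$ | $s_rs_{r+\hat z}$ |

Each term represents one qubit, measured with strength equal to its coupling. For every spin product $O$ invariant under the spin flip symmetries of (1), the higher Nishimori identity [1] reads

$$
\overline{\langle O\rangle_m^2}=\langle O\rangle, \tag{2}
$$

where the right side is the Gibbs average of (1).

A *torus state* is any subsequential limit of these Gibbs measures as $L\to\infty$ through powers of two. It is a translation invariant Gibbs state. Let $\mathsf u,\mathsf v,\mathsf w$ be the spatial averages of $u_r,v_r,u_rv_r$ over an $xy$ layer. For $d=2$, let $\mathsf t,\mathsf s$ be the averages of $t_r,s_r$ over $(2\mathbb Z)^2$. These averages exist by the ergodic theorem and are tail measurable.

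In the rank-2 toric code, the open modulated loops are $t_0t_r$ and $s_0s_r$ with $r\in(2\mathbb Z)^2$. The open homogeneous loop has two representatives, $u_0u_r$ and $v_0v_r$, with $r\in\mathbb Z^2$. Averaging their correlators (2) over $r$ gives the long distance values

$$
q_x=\langle\mathsf t^2\rangle,\qquad q_y=\langle\mathsf s^2\rangle,\qquad q_H=\langle\mathsf u^2\rangle,\qquad q_{H'}=\langle\mathsf v^2\rangle . \tag{3}
$$

### 2.2 Anisotropic limit

Put $\gamma_i=e^{-2K_i}$ for $i=1,2$. We consider any sequence of couplings with

$$
K_0=\varepsilon\to0,\qquad \gamma_1/\varepsilon\to\alpha,\qquad \gamma_2/\varepsilon\to\beta,\qquad 0<\alpha,\beta<\infty . \tag{4}
$$

The notation $o(\cdot)$ refers to this limit, with $L$ taken large first. The positive constants $c,C$ do not depend on $\varepsilon$ or $L$.

A *kink* is a violated $K_1$ or $K_2$ bond. Let $N_t$ and $N_s$ count the two kinds, and let $N=N_t+N_s$. We normalize the weight and the free energy density as

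$$
W=\gamma_1^{N_t}\gamma_2^{N_s}\,e^{\varepsilon\sum_ru_rv_r},\qquad Z=\sum W,\qquad p=\lim_{L\to\infty}L^{-d}\log Z .
$$

### 2.3 Reflection positivity and the Ising model (review)

For $d=2$, place $t_r$ at $(x,y+\frac12)$ and $s_r$ at $(x+\frac12,y)$. For $d=3$, place both at $(x+\frac12,y+\frac12,z)$. The model is symmetric under reflection in every integer coordinate hyperplane. Each term either lies in a closed half space or couples a spin ferromagnetically to its mirror image. Hence the model is reflection positive, also when $K_0=0$.

The *chessboard estimate* [12] therefore applies. Tile the torus by $n$ congruent closed boxes with integer corners, an even number in each direction. If $f_i\ge0$ depends only on box $i$, then

$$
\Big\langle\prod_if_i\Big\rangle\le\prod_i\langle f_i^{\rm all}\rangle^{1/n}, \tag{5}
$$

where $f_i^{\rm all}$ is the product of the $n$ reflected copies of $f_i$. The resulting bounds on local events pass to torus states.

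Let $\mathrm{Is}(\gamma,J)$ be the square lattice Ising model with weight $\gamma$ for each violated vertical bond and with horizontal coupling $\gamma J$. We use three known facts as $\gamma\to0$.

**(I1)** Onsager's formula [13] gives the free energy density $\gamma e(J)+o(\gamma)$, locally uniformly in $J$, where

$$
e(J)=\frac1\pi\int_0^\pi\sqrt{1+J^2-2J\cos k}\;dk .
$$

By convexity, the horizontal nearest neighbor correlator tends to $e'(J)$.

**(I2)** For $J\ge0$, the spontaneous magnetization [14] tends to $M(J)$. Here $M(J)=(1-J^{-2})^{1/8}$ for $|J|>1$, and $M(J)=0$ otherwise.

**(I3)** For $0\le J<1$ and small $\gamma$, the two point function at separation $(x,y)$ is at most $e^{-c\max(|x|,\gamma|y|)}$, with $c=c(J)$. Indeed, the inverse correlation lengths on the axes are $\log(1/J)+o(1)$ and $2\gamma(1-J+o(1))$ [13]. The GKS inequalities turn these into bounds at every distance, and the inequality of [15] extends them off the axes.

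## 3 Exact free energy

The function $e$ is even and $C^1$, and $e'$ maps $\mathbb R$ increasingly onto $(-1,1)$. Away from $J=\pm1$ it is analytic, with

$$
e''(J)=\frac1\pi\int_0^\pi\frac{\sin^2k\;dk}{(1+J^2-2J\cos k)^{3/2}}>0 .
$$

This expression diverges as $|J|\to1$. For $U,V\in[-1,1]$, define the continuous functions

$$
\phi(U)=\inf_J\,[e(J)-JU],\qquad F(U,V)=UV+\alpha\phi(U)+\beta\phi(V).
$$

Let $F_*$ be the maximum of $F$, and let $\mathcal M$ be its set of maximizers.

### 3.1 Factorization of the interaction

Choose a power of two $\ell$ of order $\varepsilon^{-2/3}$, and set $\Lambda=\varepsilon\ell^2$ and $\kappa=\varepsilon^{1/6}$. Then

$$
\varepsilon\ell\to0,\qquad \kappa\ell\gg\Lambda\gg\log(1/\varepsilon). \tag{6}
$$

Divide each layer into *cells* of $\ell\times\ell$ sites. Let $U_Q,V_Q$ be the averages of $u,v$ in a cell $Q$. We call the collection of these averages the *profile*.

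Suppose that $u$ is constant on each column of $Q$ and $v$ on each row. Then $\sum_{r\in Q}u_rv_r=\ell^2U_QV_Q$ exactly. In general, let $n_Q$ count the columns and rows on which constancy fails. Making them constant changes each side by at most $2\ell n_Q$. A kink spoils at most two such columns or rows, so

$$
\Big|\sum_{r\in Q}u_rv_r-\ell^2U_QV_Q\Big|\le4\ell n_Q,\qquad \sum_Qn_Q\le2N. \tag{7}
$$

With $\tilde\gamma_i=\gamma_ie^{\kappa+8\varepsilon\ell}=(1+o(1))\gamma_i$, this gives

$$
We^{\kappa N}\le\tilde\gamma_1^{N_t}\tilde\gamma_2^{N_s}\exp\Big(\Lambda\sum_QU_QV_Q\Big).
$$

At a fixed profile, the sums over $t$ and $s$ now factorize. For any numbers $J_Q$ with $|J_Q|\le J_{\max}$,

$$
\begin{aligned}
\sum_{t:\,U_Q(t)=U_Q\ \forall Q}\tilde\gamma_1^{N_t}
&\le\sum_t\tilde\gamma_1^{N_t}\prod_Qe^{\tilde\gamma_1\ell^2J_Q(U_Q(t)-U_Q)}\\
&\le\exp\Big(\alpha\Lambda\sum_Q[e(J_Q)-J_QU_Q]+o(\varepsilon)L^d\Big).
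\end{aligned}
$$

The second step uses (5) for the decoupled chains, followed by (I1). Reflecting the factor of $Q$ over the torus produces $\mathrm{Is}(\tilde\gamma_1,J_Q)$, or $L$ independent copies of it when $d=3$.

We minimize over each $J_Q$. By Dini's theorem, the minimum converges to $\phi(U_Q)$ uniformly as $J_{\max}\to\infty$. The sum over $s$ is treated in the same way. The number of profiles is at most $(\ell^2+1)^{2L^d/\ell^2}=e^{o(\varepsilon)L^d}$. Hence, for any set $\mathcal A$ of profiles,

$$
\sum_{\text{profile}\in\mathcal A}We^{\kappa N}\le\exp\Big(\Lambda\max_{\mathcal A}\sum_QF(U_Q,V_Q)+o(\varepsilon)L^d\Big). \tag{8}
$$

For a lower bound, apply Jensen's inequality with independent trial measures $\mathrm{Is}(\gamma_1,J_1)$ for $t$ and $\mathrm{Is}(\gamma_2,J_2)$ for $s$, each oriented along its chains. With $U=e'(J_1)$ and $V=e'(J_2)$, (I1) gives

$$
L^{-d}\log Z\ge\gamma_1[e(J_1)-J_1U]+\gamma_2[e(J_2)-J_2V]+\varepsilon UV-o(\varepsilon).
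$$

The right side is $\varepsilon F(U,V)-o(\varepsilon)$. Optimizing, we obtain

$$
\log Z\ge(F_*-o(1))\,\varepsilon L^d. \tag{9}
$$

### 3.2 Structure of the maximizers

If $U=e'(J)$, then $\phi'(U)=-J$ and $\phi''(U)=-1/e''(J)$. Thus $\phi$ is $C^2$ on $(-1,1)$, and $\phi''$ vanishes where $|J|=1$. Since $\phi'$ diverges at the endpoints, every maximizer is interior. It satisfies

$$
U=e'(J_1),\qquad V=e'(J_2),\qquad\text{where }J_1:=V/\alpha,\quad J_2:=U/\beta. \tag{10}
$$

If $|J_1|=1$ or $|J_2|=1$, the Hessian of $F$ has determinant $-1$, so the point is not a maximizer. This is the instability of a divergent specific heat under global feedback, familiar from compressible magnets [16].

The set $\mathcal M$ is finite. To see this, note that $\max_VF=\alpha\phi(U)+\beta e(U/\beta)$ is analytic on $[-1,1]$ except at finitely many points, none of which is a maximizer. Infinitely many maximizers would make it constant on an interval ending at one of those points, a contradiction. By (10), distinct maximizers differ in both coordinates, and a nonzero maximizer has $UV>0$.

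The key quantity is $g(J)=2(e(J)-1)-Je'(J)$. Using $UV=\alpha J_1U=\beta J_2V$, we find at any solution of (10)

$$
F(U,V)-F(0,0)=\tfrac12\left[\alpha g(J_1)+\beta g(J_2)\right]. \tag{11}
$$

Put $a_n=\binom{1/2}{n}^2$. Expanding $|1-Je^{ik}|$ gives $e(J)=\sum_{n\ge0}a_nJ^{2n}$ for $|J|\le1$. Also $e(J)=|J|\,e(1/J)$. Therefore

$$
g(J)=-\sum_{n\ge2}(2n-2)a_nJ^{2n}\quad(0\le J\le1),\qquad
g(J)=J-2+\sum_{n\ge1}(2n+1)a_nJ^{1-2n}\quad(J\ge1).
$$

The first expression is negative for $J>0$. The second is convex and tends to infinity. Hence $g$ has exactly one positive zero $J_*$, is negative on $(0,J_*)$, and has $g'>0$ on $[J_*,\infty)$. Numerically, $J_*\approx1.4525$. By (11), a nonzero maximizer has $\max(|J_1|,|J_2|)\ge J_*$.

Finally, we show that $e'(J)\le M(J)$ for $J\ge J_*$. Since $g(1)=6/\pi-2$, we have $g(J)\le J-2+(6/\pi-1)/J$ for $J\ge1$. This is negative at $J=5/4$, so $x:=J^{-2}<0.64$ whenever $J\ge J_*$. Then

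$$
e'(J)^8\le(1-x/4)^8\le1-x=M(J)^8 .
$$

The first inequality follows from the series. The second holds at $x=0$ and $x=0.64$, and between them by convexity. Together with (8) and (9), this proves the following.

> **Theorem 1 (Exact free energy).** For both models (1), in the limit (4),
> $$\boxed{\,p/\varepsilon\to F_*\,}.$$
> The set $\mathcal M$ is finite, and no maximizer has $|J_1|=1$ or $|J_2|=1$. Every nonzero maximizer has $\max(|J_1|,|J_2|)\ge J_*>1$. Every maximizer satisfies
> $$\max(|U|,|V|)\le\max(M(J_1),M(J_2)). \tag{12}$$

Thus a nonzero mean field always places at least one of the two effective Ising models well inside its ordered phase.

## 4 Converse hierarchy of learnability

The free energy does not by itself determine correlations at infinite distance, since rare defects could destroy them. We control these defects in two steps.

### 4.1 Homogeneous loops

This subsection applies to both models. Fix $\eta>0$ so small that distinct maximizers differ by more than $5\eta$ in each coordinate.

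A cell has *type* $(U,V)\in\mathcal M$ if $|U_Q-U|\le\eta$ and $|V_Q-V|\le\eta$. A *patch* is a $2\times2$ array of cells in one layer, regarded as a closed box. It is *good* if each of its cells has a type and it contains at most $\eta\ell/8$ kinks. Otherwise it is *bad*.

In a good patch, the bound on kinks gives $|U_Q-U_{Q'}|\le\eta/2$ for vertical neighbors and $|V_Q-V_{Q'}|\le\eta/2$ for horizontal neighbors. Its four cells therefore have the same type. By (7), the average of $uv$ in each cell is within $3\eta$ of $UV$.

The patches form four tilings, each with $n=L^d/(4\ell^2)$ members. Suppose that all patches in one tiling are bad. There are two cases.

1. At least half contain a cell without a type. Each such cell has $F\le F_*-c$. By (8) and (9), this case has probability at most $e^{-c\Lambda n}$.
2. At least half contain too many kinks. A kink belongs to at most two patches of the tiling, so $N\ge\eta\ell n/32$. The factor $e^{\kappa N}$ in (8), together with (6), gives the same bound.

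Among any $k$ patches, at least $k/4$ belong to one tiling. The chessboard estimate therefore yields

$$
\Pr(k\text{ given patches are all bad})\le e^{-c\Lambda k}. \tag{13}
$$

By the Peierls argument, each layer has almost surely a unique infinite cluster of good patches, and a given patch belongs to it with probability $1-o(1)$. Neighboring patches share cells, so this cluster has a single random type $\Omega=(U,V)$. Averaging over cells gives

$$
\big\langle|\mathsf u-U|+|\mathsf v-V|+|\mathsf w-UV|\big\rangle\le5\eta+o(1). \tag{14}
$$

### 4.2 Modulated loops

We now take $d=2$ and write $\gamma=\gamma_1$. Given $s$, the spins $t$ form an Ising model with horizontal couplings $\varepsilon v_r$, which have both signs. We compare it with a ferromagnet.

**Boxes and rings.** Let $R$ be a large power of two, and let $h$ be the power of two in $[R/\gamma,2R/\gamma)$. For $i\in\mathbb Z^2$, define

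$$
B_i=(Ri_1,hi_2)+[-2R,2R]\times[-2h,2h].
$$

These boxes form sixteen tilings. The *core* of a box is the concentric box of half its side lengths. A *ring* is a nearest neighbor circuit of equal $t$ spins that lies in the interior of the box and surrounds its core. Rings of neighboring boxes intersect, because their interiors overlap and neither can enclose the other. Set

$$
\chi_i=\mathbf 1(B_i\text{ has a }+\text{ ring})-\mathbf 1(B_i\text{ has a }-\text{ ring}).
$$

Appendix A proves three estimates for an Ising model with kink weight $\gamma$ and horizontal couplings $\gamma J_r$. They hold for $R/\gamma\le h\le3R/\gamma$ and small $\gamma$. The number $\zeta_R$ depends on the fixed bounds $J_\pm$ and tends to zero as $R\to\infty$.

- **(a)** On the torus, if all $J_r\ge J_->1$, the probability that none of the $n$ boxes of a tiling has a ring is at most $\zeta_R^n$.
- **(b)** In a box with arbitrary boundary spins, if all $J_r\ge J_->1$, then $\langle t_r\chi_i\rangle\ge(M(J_-)-o(1))\Pr(\text{a ring exists})$ for $r$ in the core.
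- **(c)** In a box with arbitrary boundary spins, if all $|J_r|\le J_+$ with $J_+\ne1$, then $|\langle t_r\rangle|\le M(J_+)+\zeta_R$ for $r$ in the core.

**Averaging the couplings.** A *segment* is one column of one cell. Let $\tilde v_r$ be the average of $v$ over the segment containing $r$. Replacing $v$ by $\tilde v$ has no effect on a segment where $u$ is constant. On any union of segments, it therefore changes the logarithm of the weight by at most

$$
\rho\times(\text{number of kinks bordering these segments}),\qquad \rho:=4\varepsilon\ell\to0. \tag{15}
$$

For $\omega=(U,V)\in\mathcal M$, let $G_{i,\omega}$ be the event that $|\tilde v_r-V|\le2\eta$ throughout $B_i$. It depends only on the $s$ spins in $B_i$, and different types give disjoint events. On this event, the averaged couplings $J_r=\varepsilon\tilde v_r/\gamma$ satisfy

$$
J_-\le|J_r|\le J_+,\qquad J_\pm:=|J_1|\pm3\eta/\alpha,
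$$

for small $\varepsilon$. By Theorem 1, we may decrease $\eta$ so that $1\notin[J_-,J_+]$ for every type. Call a type *ordered* if $|J_1|>1$.

The symmetry $t_r\mapsto(-1)^xt_r$, $s_r\mapsto(-1)^ys_r$ reverses $u$ and $v$ and fixes the spins on $(2\mathbb Z)^2$. For types with $V<0$, we apply it before defining rings. The averaged couplings of an ordered type are then ferromagnetic.

A box is *regular* if all patches meeting it are good. Its cells then have a common type $\omega$. The event $G_{i,\omega}$ holds, because the bound on kinks gives $|\tilde v_r-V_Q|\le\eta/2$. A regular box is *broken* if its type is ordered and it has no ring.

**Broken boxes are rare.** Fix an ordered type, and fix $s$ such that $G_{i,\omega}$ holds in all $n$ boxes of a tiling. Put $\tilde Z(\gamma')=\sum_t\gamma'^{N_t}e^{\varepsilon\sum_r\tilde v_ru_r}$. By (15) and (a),

$$
\Pr(\text{no box of the tiling has a ring}\mid s)\le\frac{\tilde Z(\gamma e^{\rho})}{\tilde Z(\gamma e^{-\rho})}\,\zeta_R^n .
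$$

The function $\log\tilde Z$ is convex in $\log\gamma'$, and $|\log\tilde Z|\le C\varepsilon L^2$ for $\gamma'\le3\gamma$. The ratio is thus at most $e^{C\rho\varepsilon L^2}$. At fixed $R$ this is $e^{o(n)}$, since $n=L^2/(16Rh)$. Applying (5) and summing over types, we obtain for large $R$

$$
\Pr(j\text{ given boxes are all broken})\le(2|\mathcal M|\zeta_R)^{j/16}. \tag{16}
$$

**A Peierls argument with two scales.** Call a box *sound* if it is regular and not broken. A *defect* is a broken box or a bad patch. The *shadow* of a broken box is its index, and that of a bad patch is the rectangle of indices of the boxes it meets. For small $\varepsilon$, a patch meets at most $1/\varepsilon$ boxes and a box meets at most $1/\varepsilon$ patches.

Suppose that $i$ is not in an infinite cluster of sound boxes. Then it is unsound, or it is surrounded by a circuit of unsound indices, with diagonal steps allowed. In either case we can extract a chain of distinct defects whose consecutive shadows touch. If the chain has $j$ boxes and $k$ patches, it can be chosen to start within distance $j+k/\varepsilon$ of $i$.

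There are at most $C^{j+k}\varepsilon^{-Ck}$ such chains, with an absolute constant $C$. By (13), (16) and the Cauchy–Schwarz inequality, their total probability is at most

$$
\xi:=\sum_{j+k\ge1}C^{j+k}\varepsilon^{-Ck}(2|\mathcal M|\zeta_R)^{j/32}e^{-c\Lambda k/2}.
$$

By (6), $\xi$ is arbitrarily small if we take $R$ large and then $\varepsilon$ small. The same count excludes infinite unsound paths, so the infinite sound cluster is unique. Its type is $\Omega$. If $\Omega$ is ordered, the intersections of rings force all its rings to have a common sign $\chi$.

**The magnetization.** Let $N_i$ count the kinks in $B_i$. Bounding $|u_rv_r|$ by one gives $\langle e^{2N}\rangle\le e^{C\varepsilon L^2}$, so (5) gives $\langle e^{N_i}\rangle\le e^{CR^2}$.

Resample the $t$ spins in the interior of $B_i$ using the averaged couplings. Reweighting a probability measure by $e^f$ changes it by at most $2\langle|e^f-1|\rangle$ in $L^1$. By (15), the resampling therefore changes the state by at most $2\langle e^{\rho N_i}-1\rangle\le2\rho\langle e^{N_i}\rangle=o(1)$. Up to this error, we may apply (b) and (c) on $G_{i,\omega}$.

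Outside an event of probability $\xi$, the event $G_{i,\omega}$ coincides with $\{\Omega=\omega\}$, and $\chi_i=\chi$ for ordered types. Every site lies in some core. For an ordered type, averaging (b) over $r\in(2\mathbb Z)^2$ gives

$$
\big\langle|\mathsf t|\,\mathbf 1_{\Omega=\omega}\big\rangle\ge\big\langle\mathsf t\,\chi\,\mathbf 1_{\Omega=\omega}\big\rangle\ge M(J_-)\Pr(\Omega=\omega)-C\xi-o(1).
$$

For any type, we multiply $t_r$ by the tail variable $\operatorname{sgn}(\mathsf t)\mathbf 1(|\mathsf t|>M(J_+))$, apply (c), and average over $r$. This gives

$$
\big\langle(|\mathsf t|-M(J_+))_+\,\mathbf 1_{\Omega=\omega}\big\rangle\le\zeta_R+C\xi+o(1).
$$

Take $\varepsilon\to0$, then $R\to\infty$, and then $\eta\to0$. The two bounds show that $|\mathsf t|-M(J_1(\Omega))$ tends to zero in $L^1$. Exchanging the axes gives the corresponding result for $\mathsf s$. Combining these with (3), (12) and (14), we arrive at the following.

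> **Theorem 2 (Asymptotic converse hierarchy).** Consider the rank-2 toric code with Pauli-$X$ measurements on the higher Nishimori manifold. For any torus states in the limit (4), the distance from $(\mathsf u,\mathsf v,\mathsf w,|\mathsf t|,|\mathsf s|)$ to the finite set
> $$\{(U,\,V,\,UV,\,M(V/\alpha),\,M(U/\beta)):(U,V)\in\mathcal M\}$$
> tends to zero in probability. In particular,
> $$\boxed{\,\max(q_H,q_{H'})\le q_x+q_y+o(1)\,}. \tag{17}$$

The inequality also holds at points of phase coexistence.

### 4.3 Examples

**Equal stiffness.** For $\alpha=\beta$, we have

$$
F(U,V)=\tfrac12[F(U,U)+F(V,V)]-\tfrac12(U-V)^2,
$$

so every maximizer has $U=V$. A positive maximizer solves $e'(J)=\alpha J$ with $J\ge J_*$. On this range $e'(J)/J$ decreases strictly to zero, because its derivative is $-g'(J)/J^2$. The threshold is therefore

$$
\alpha_*=e'(J_*)/J_*\approx0.598 .
$$

For $\alpha>\alpha_*$, all four correlators tend to zero. For $\alpha<\alpha_*$, let $J>J_*$ solve $e'(J)=\alpha J$. Then (11) and Theorem 2 give

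$$
q_x,\,q_y\to(1-J^{-2})^{1/4},\qquad q_H,\,q_{H'}\to e'(J)^2 .
$$

As $\alpha\uparrow\alpha_*$, these limits approach approximately $0.852$ and $0.754$.

**Unequal stiffness.** Suppose that $\beta\ge1$ and $4\alpha\beta<1$. Since $\phi''(0)=-2$, the origin is a saddle of $F$. Every maximizer has $|J_2|=|U|/\beta<1$, and hence $|J_1|\ge J_*$. Thus $q_y\to0$, while $q_x$ and $q_H$ stay bounded away from zero. The sum in (17) cannot be replaced by either term alone.

## 5 First order learning transitions

### 5.1 Weak measurements of Pauli $X$

We now vary $K_0$ at fixed, finite $K_1$ and $K_2$. Fix $a,b>0$, and set $\gamma_1=a\gamma$, $\gamma_2=b\gamma$ and $K_0=\lambda\gamma$. Then $\alpha=a/\lambda$ and $\beta=b/\lambda$. Define

$$
\lambda_t=\inf_{0<U,V\le1}\frac{a(1-\phi(U))+b(1-\phi(V))}{UV}.
$$

This is positive because $1-\phi(U)\ge cU^2$. The origin is the only maximizer for $\lambda<\lambda_t$, and it is not a maximizer for $\lambda>\lambda_t$. For $a=b=1$ we have $\lambda_t=1/\alpha_*$.

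By Theorem 1, a nonzero maximizer has $UV\ge\min(\alpha,\beta)J_*e'(J_*)$. On $I=[\lambda_t/2,2\lambda_t]$, this is at least some $w_0>0$.

Let $D_\pm(K_0)$ be the one sided derivatives of the convex function $p$ with respect to $K_0$. Where they agree, (2) identifies them with the learnability of a single weakly measured qubit.

Every translation invariant Gibbs state satisfies $D_-\le\langle u_rv_r\rangle\le D_+$ [17]. By the GKS inequalities, the plus state maximizes $\langle u_rv_r\rangle$ among all Gibbs states. Conditioning on a tail event preserves the Gibbs property. Hence, in a torus state,

$$
D_-\le\langle\mathsf w\rangle,\qquad \mathsf w\le D_+\ \text{almost surely}. \tag{18}
$$

For $d=2$, conditioning on $\mathsf w$ also preserves translation invariance, so $\mathsf w\ge D_-$ almost surely.

Fix $0<\delta<w_0/4$. By (14) and compactness of $I$, the following holds for small $\gamma$ and every $\lambda\in I$: with probability at least $1-\delta$, either $\mathsf w\le\delta$ or $\mathsf w\ge w_0-\delta$. By (18), at every such coupling,

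$$
D_-\le2\delta\qquad\text{or}\qquad D_+\ge w_0-\delta . \tag{19}
$$

For fixed $\lambda<\lambda_t$, Theorem 1 gives $p/\gamma\to a+b$, so $D_\pm\to0$ by convexity. For fixed $\lambda\in I$ with $\lambda>\lambda_t$, (14) and (18) give $D_+\ge w_0-\delta$ for small $\gamma$. Therefore

$$
K_t:=\inf\{K_0\in\gamma I:D_+(K_0)\ge w_0-\delta\}=(\lambda_t+o(1))\gamma .
$$

Right continuity of $D_+$ gives $D_+(K_t)\ge w_0-\delta$. Left continuity of $D_-$ and (19) give $D_-(K_t)\le2\delta$. Thus $K_t$ is the unique point where the derivative crosses $w_0/2$, and it does not depend on $\delta$.

For $d=2$, we conclude that $\mathsf w\le o(1)$ below $K_t$ and $\mathsf w\ge w_0-o(1)$ above it. In Theorem 2, this selects the zero maximizer on one side and nonzero maximizers on the other.

> **Theorem 3 (First order transition).** Fix $a,b>0$, and set $e^{-2K_1}=a\gamma$ and $e^{-2K_2}=b\gamma$. For all sufficiently small $\gamma>0$, each model (1) has a first order transition at some $K_t=(\lambda_t+o(1))\gamma$. There $\partial p/\partial K_0$ jumps from $o(1)$ to at least $w_0-o(1)$.
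>
> In the rank-2 toric code, uniformly over torus states and $K_0\in\gamma I$, all four correlators (3) are $o(1)$ for $K_0<K_t$, whereas $q_x+q_y\ge M(J_*)^2-o(1)$ for $K_0>K_t$.

### 5.2 Weak measurements of Pauli $Z$

Pauli-$Z$ measurements in the rank-2 toric code give the dipole Ising model [1],

$$
-H=\sum_r\left(K_1^*\sigma_r\sigma_{r+2\hat x}+K_2^*\sigma_r\sigma_{r+2\hat y}+K_0^*\sigma_r\sigma_{r+\hat x}\sigma_{r+\hat y}\sigma_{r+\hat x+\hat y}\right).
$$

In the X-cube model they give the cubic plaquette Ising model. Its couplings are $K_0^*$, $K_1^*$ and $K_2^*$ on the plaquettes normal to $z$, $y$ and $x$, respectively.

These models are dual to (1) when $\tanh K_i^*=e^{-2K_i}$ [18]. To check the effect of boundary conditions, expand (1) at high temperature. The result sums $\prod_{j\in E}\tanh K_j$ over sets $E$ of qubits whose $X$ product commutes with all $Z$ stabilizers. These sets form $2^k$ cosets of the $X$ stabilizer group, where $k=O(L)$ is the number of logical qubits [19].

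By Poisson summation, no coset has greater weight than the trivial one. The trivial coset gives the low temperature expansion of the Pauli-$Z$ model, up to a degeneracy $2^{O(L)}$. The two free energy densities therefore differ by an analytic function of the couplings.

Consequently, at any fixed positive ratio $K_1^*/K_2^*$, both models have a first order transition in $K_0^*$ when $K_1^*$ and $K_2^*$ are small enough. Here we fix $a/b=\tanh K_1^*/\tanh K_2^*$ exactly; the proof of Theorem 3 is unchanged when this ratio converges to a positive limit. For $K_1^*=K_2^*=K^*\to0$, the transition lies at

$$
\boxed{\,K^*e^{2K_0^*}=\alpha_*+o(1)\,}.
$$

The jump in the plaquette energy is only of order $e^{-2K_0^*}$. This may explain why the transition resembles a crossover in simulations [8].

## 6 Outlook

We have solved a strongly anisotropic limit of the learning problem in two codes with generalized symmetries. In the rank-2 toric code, the solution obeys a constraint that operator multiplication does not impose: learning the homogeneous loop to any fixed degree requires learning a modulated loop. The reason is the positivity of the coefficients in Onsager's free energy, which makes $g$ negative throughout the disordered Ising phase.

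Two questions remain open. The first is whether the error in (17) can be removed, which would require proving that $q_H$ vanishes exactly below $K_t$. The second is whether a converse holds away from strong anisotropy. The dual question is whether learning both monopoles forces learning the dipole under Pauli-$Z$ measurements. In that sector we have determined the limiting free energy and a first order transition, but not the long distance correlators.

## Appendix A: Estimates for the anisotropic Ising model

We prove (a)–(c) using the standard properties of the random cluster representation [20].

**A subcritical estimate.** Consider $\mathrm{Is}(\gamma,J)$ with $J<1$ in a box $B$ with plus boundary conditions. The Simon–Lieb inequality, in the form of [21], gives

$$
\langle t_r\rangle_B^+\le\sum_{x\in B,\ x'\notin B}\tanh(K_{xx'})\,\langle t_rt_x\rangle .
$$

The correlator on the right is that of the infinite lattice. The horizontal sides of $B$ are crossed by $O(R)$ bonds. The vertical sides are crossed by $O(R/\gamma)$ bonds, each with coupling $O(\gamma)$. For $r$ in the concentric box $\frac45B$, (I3) therefore gives

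$$
\langle t_r\rangle_B^+\le CRe^{-cR}. \tag{A.1}
$$

In the wired random cluster measure, a path from the core to the boundary uses a bond $xx'$ leaving $\frac34B$. It then joins $x'$ to the boundary without that bond. Given all other bonds, $xx'$ is open with probability at most $1-e^{-2K_{xx'}}$, and these numbers sum to $O(R)$. By (A.1), such a path has probability at most $CR^2e^{-cR}$.

**Proof of (a).** The planar dual of $\mathrm{Is}(\gamma,J_-)$ is $\mathrm{Is}(\gamma',J')$, with $\gamma'=\tanh(\gamma J_-)$ and $J'\to1/J_-<1$. Apply the preceding estimate to the dual model. It shows that the free random cluster measure in the interior of a box has an open circuit around the core with probability at least $1-CR^2e^{-cR}$.

Given all other bonds on the torus, the measure in that interior dominates this free measure. The interiors in one tiling are disjoint, and an open circuit gives a ring. Exposing the boxes one at a time proves (a).

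**Proof of (b).** Condition on the outermost plus ring and the spins outside it. The spins inside have plus boundary conditions. By the GKS inequalities and (I2), their magnetization is at least $M(J_-)-o(1)$. Adding the corresponding inequality for minus rings proves (b).

**Proof of (c).** Ginibre's comparison inequality [22] bounds $|\langle t_r\rangle|$ by $\langle t_r\rangle_B^+$ in $\mathrm{Is}(\gamma,J_+)$. If $J_+<1$, we use (A.1).

If $J_+>1$, consider the infinite volume wired random cluster measure. By the proof of (a) and the Peierls argument, $B$ contains an open circuit around its core that is connected to infinity, with probability at least $1-\zeta_R'$. Here $\zeta_R'\to0$ uniformly for small $\gamma$.

Given the outermost such circuit and its exterior, $r$ is connected to it with probability at least $\langle t_r\rangle_B^+$. Thus

$$
M(J_+)+o(1)\ge(1-\zeta_R')\langle t_r\rangle_B^+,
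$$

which proves (c). Theorem 1 ensures that the critical case $J_+=1$ is never needed.
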